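# Energy-Optimal Scenarios for Two-Stage Stochastic Programming Can Be Worse Than Random Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual scenario generation replaces a conditional distribution on $\mathbb R^p$ by $K$ scenarios, which its distributional variant selects by minimizing the energy distance. We ask how good the resulting decisions are when this minimization succeeds. For every nontrivial linear two-stage program with complete recourse and right-hand-side uncertainty, the worst-case regret over distributions of intrinsic dimension $m\in(1,p-1]$ is of exact order $K^{-1/m}$. The lower bound holds for every global minimizer, even with optimized scenario probabilities. Independent sampling has regret $O(K^{-1/2})$ and is therefore better in the worst case once $m>2$. For a newsvendor, energy-optimal scenario sets may need $2^{p-1}$ scenarios to reach an accuracy that sampling reaches with $O(p^6)$. Slow convergence also occurs for bounded densities and for a Baire-generic distribution. Adding the decision cost to the objective improves the rate to $O(K^{-1-1/m})$.

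## 1 Introduction

In a two-stage stochastic program (2SP), a decision $y$ is fixed before an outcome $\omega\in\Omega\subset\mathbb R^p$ is revealed, and a recourse action is taken afterwards. We consider linear programs with right-hand-side uncertainty:
$$\min_{y\in\mathcal Y}\ F_\mu(y):=\int F(y,\omega)\,d\mu(\omega),\qquad F(y,\omega)=h\cdot y+Q(\omega-Ty),\tag{2SP}$$
where $Q(\xi)=\min\{q\cdot z: Dz=\xi,\ z\ge0\}$.

**Assumption 1.** $\mathcal Y$ is a nonempty polytope, recourse is complete, and the second stage is dual feasible. The set $\Omega$ is compact and contains $T\mathcal Y$ in its interior.

By duality, $Q(\xi)=\max_{\pi\in\Pi}\pi\cdot\xi$ for the nonempty polytope $\Pi=\{\pi:D^\top\pi\le q\}$. Let $\mathcal Y^*(\mu)$ be the solution set of (2SP), and let $R_\mu(y)=F_\mu(y)-\min_{\mathcal Y}F_\mu$ be the *regret* of $y$. Our lower bounds exclude only those programs that need no information about $\omega$.

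**Assumption 2.** No single $y\in\mathcal Y$ minimizes $F(\cdot,\omega)$ for all $\omega\in\Omega$.

In practice, $\mu$ is replaced by a distribution $\nu$ on $K$ scenarios, and some $y\in\mathcal Y^*(\nu)$ is implemented. Islip, Kwon, Bae and Kim [1] learn $\nu$ as a function of a context $x$, with $\mu$ the conditional law of $\omega$ given $x$. Their distributional approach (DCSG) minimizes the expected energy distance
$$\mathcal E(\mu,\nu)=-\iint|z-z'|\,d(\mu-\nu)(z)\,d(\mu-\nu)(z'),$$
a squared maximum mean discrepancy (MMD). Their problem-driven approach (PCSG) minimizes the decision cost and uses $\mathcal E$ as a regularizer.

The guarantees in [1] control the error due to limited training data at fixed $K$. We study the error that remains after perfect training: *are the $K$ scenarios closest to $\mu$ in energy distance at least as good, for making decisions, as $K$ independent draws from $\mu$?* They are at least as close to $\mu$ as any sample. Nevertheless, the answer is no.

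**A Motivating Example:** A retailer should order the $3/4$-quantile of demand, which is the last coordinate of $\omega$. The other coordinates fall into $K$ separated regimes. In each regime, demand is slightly above or slightly below a nominal level, with equal probability. The energy distance favours one scenario per regime, placed at its center. All scenarios then show nominal demand, and the retailer orders too little. The same error occurs in every regime, so it does not average out.

This reasoning is not a proof, because $\mathcal E$ has long range. Centering all the scenarios distorts the moments of $\mu$, and in high dimension this costs more than it saves. We overcome the difficulty by adding rare outcomes that let a few scenarios restore the moments.

### Contributions

- We prove that all energy-optimal scenario sets for certain clustered distributions collapse onto the cluster centers, where the distribution has almost no mass (Lemma 3).
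- For every program satisfying Assumptions 1–2, we show that the worst-case regret of DCSG in intrinsic dimension $m\in(1,p-1]$ is $\Theta(K^{-1/m})$ (Theorem 1). One contextual law attains this rate for all large $K$, up to logarithms (Corollary 1).
- We show that the exact PCSG objective gives regret $O(K^{-1-1/m})$ for any fixed regularization weight (Theorem 2).
- For the newsvendor, we prove lower bounds with explicit dependence on $p$, for bounded densities, and for generic distributions (Theorem 3).

### Structure of the paper

Section 2 reviews earlier work, and Section 3 presents the construction. Section 4 states the general results, Section 5 treats the newsvendor, and Section 6 concludes. The proofs are in the Online Supplement (OS), which follows the references.

## 2 Related Works

### 2.1 Scenario Generation

Classical scenario reduction minimizes a transport distance [2]. Ziel [3] proposes the energy distance instead and reports better statistical properties of the reduced sets. On the problem-driven side, Homem-de-Mello et al. [4] show that, for fixed recourse and costs, one artificial scenario can produce an optimal decision. The proof of Theorem 2 uses their idea. What it adds is that the scenario set can also approximate $\mu$ at the optimal rate.

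### 2.2 Energy-Optimal Point Sets

Mak and Joseph [5] call minimizers of $\mathcal E$ *support points*. They prove that these beat Monte Carlo on integrands with about $(p+1)/2$ square-integrable derivatives. Chen et al. [6] obtain superconvergence of stationary MMD points for smooth kernels and integrands in the kernel's Hilbert space. Piecewise linear recourse functions fall outside these classes when $p\ge2$. Colasanto et al. [7] show that the optimal value of $\mathcal E$ has order $K^{-1-1/m}$ for Ahlfors $m$-regular distributions, compared with $K^{-1}$ for sampling. Hölder comparisons between energy and transport distances appear in [8, 9].

The closest precursor is a numerical observation by Mak and Joseph [10]: fifty support points of a ten-dimensional Gaussian reproduce a one-dimensional marginal worse than a random sample does. They attribute this to a curse of dimensionality and propose another kernel. We know of no earlier proof that the effect changes the rate of convergence. The familiar $K^{-1/m}$ lower bound for transport distances does not imply it. That bound uses a test function tailored to the points and applies equally to random samples, whereas our program is fixed in advance.

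## 3 Energy-Optimal Scenarios

### 3.1 Preliminaries: Dimension and Optimality

On compactly supported signed measures of mass zero, $-\iint|z-z'|\,d\sigma(z)\,d\sigma'(z')$ is an inner product. We write $\|\cdot\|$ for its norm, so that $\mathcal E(\mu,\nu)=\|\mu-\nu\|^2$. The 1-Wasserstein distance is denoted by $W_1$.

**Definition 1.** Fix $A>0$. For $1<m\le p$, the class $\mathcal P_m$ consists of the distributions on $\Omega$ whose support can be covered, for each $t>0$, by at most $\max\{1,(A/t)^m\}$ balls of radius $t$.

For large $A$, the class $\mathcal P_p$ contains every distribution on $\Omega$.

**Definition 2.** Let $e_K(\mu)$ be the minimum of $\mathcal E(\mu,\frac1K\sum_i\delta_{\zeta_i})$ over $\zeta_1,\dots,\zeta_K\in\operatorname{supp}\mu$. A distribution $\nu$ on $\Omega$ is *$\gamma$-optimal for $(\mu,K)$* if it has at most $K$ atoms and $\mathcal E(\mu,\nu)\le(1+\gamma)e_K(\mu)$.

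Global minimizers are $0$-optimal whether the scenarios range over $\Omega$ or over $\operatorname{supp}\mu$, and whether their probabilities are equal or optimized. The definition thus covers DCSG and the scenario reduction problem of [3].

The next two lemmas are auxiliary variants of estimates in [7–9]. Unless stated otherwise, constants depend only on the program, $\Omega$, $A$ and $m$.

**Lemma 1.** If $\mu\in\mathcal P_m$, then $e_K(\mu)\le\frac{2Am}{m-1}K^{-1-1/m}$.

**Lemma 2.** If $\mu\in\mathcal P_m$ and $\nu$ is any distribution on $\Omega$, then $W_1(\mu,\nu)\le C\,\mathcal E(\mu,\nu)^{1/(m+1)}$.

### 3.2 Collapse onto Cluster Centers

Fix orthonormal vectors $u_1,u_2\in\mathbb R^p$, and let $S_t$ be uniform on $\{\pm tu_1,\pm tu_2\}$, with $S_0=\delta_0$. For an integer $n\ge100$, define
$$\rho=(1-\varepsilon)S_{n^{-3}}+\sum_{l=0}^n\varepsilon_lS_{l/(10n)},\qquad \varepsilon_l=\frac{200\,n^{-4}}{\max\{1,l^2\}},\qquad \varepsilon=\sum_{l=0}^n\varepsilon_l\le600\,n^{-4}.$$
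We call the first term the *core*. The other terms are the rare outcomes.

Let $c_1,\dots,c_N$ be *centers* at mutual distance at least $\Delta$. Let $\chi$ be a distribution on the ball $\{|v|\le n^{-4}\}$, with $\chi=\delta_0$ unless specified. The *cluster distribution* $\mu$ is the law of $c_I+\Delta V$, where $I$ is uniform on $\{1,\dots,N\}$ and $V\sim\rho*\chi$ is independent of $I$. Nearly all of its mass lies at distance about
$$b=n^{-3}\Delta$$
from the centers.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1)$ and $n\ge\max\{p,C_0\eta^{-3}\}$. Then $\varepsilon\le\eta$ and $e_N(\mu)\le\Delta/N$. Moreover, if a distribution $\nu$ has at most $(1+n^{-4})N$ atoms and
$$\mathcal E(\mu,\nu)\le e_N(\mu)+n^{-4}\Delta/N,$$
then $\nu$ puts mass at least $1-\eta$ within distance $\eta b$ of the centers.

The ratio $b/\Delta$ does not depend on $N$. The distortion is therefore a fixed fraction of the distance between centers, however many there are.

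## 4 Performance Guarantees

Our benchmark is independent sampling. Since $F$ is Lipschitz in the finite-dimensional parameter $y$, the empirical distribution of $K$ draws gives expected regret $O(K^{-1/2})$, uniformly in $\mu$ [11, Example 19.7 and Corollary 19.35].

### 4.1 The Regret of DCSG

**Theorem 1.** Suppose Assumptions 1–2 hold and $1<m\le p-1$. There are constants $c,C>0$, $\gamma\in(0,1]$ and $N_0\ge2$ such that:

**(a)** If $\mu\in\mathcal P_m$, $\nu$ is $\gamma$-optimal for $(\mu,K)$, and $y\in\mathcal Y^*(\nu)$, then $R_\mu(y)\le CK^{-1/m}$.

**(b)** For each $N\ge N_0$ there is $\mu_N\in\mathcal P_m$, with at most $CN$ atoms, such that
$$R_{\mu_N}(y)\ge cK^{-1/m}$$
for every integer $K\in[N,(1+\gamma)N]$, every $\gamma$-optimal $\nu$ for $(\mu_N,K)$, and every $y\in\mathcal Y^*(\nu)$.

Neither a better optimizer nor optimistic tie-breaking avoids the lower bound. Part (a) also holds for $p-1<m\le p$. Over all distributions on $\Omega$ with $p\ge3$, the worst-case regret therefore lies between the orders $K^{-1/(p-1)}$ and $K^{-1/p}$.

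In the contextual setting, one law suffices for all $K$.

**Corollary 1.** Under the hypotheses of Theorem 1, there is a law of $(x,\omega)$, with $x\in\mathbb N$ and conditional laws $\mu^x\in\mathcal P_m$, with the following property. For every $K\ge N_0$, every map $\mathbb N\to\Omega^K$ that minimizes the DCSG objective, and all resulting decisions $y(x)$,
$$\mathbb E\,R_{\mu^x}(y(x))\ge c\,K^{-1/m}(\log K)^{-2}.$$

### 4.2 The Regret of PCSG

Fix any selection $\hat y(\nu)\in\mathcal Y^*(\nu)$ and any $\lambda\ge0$. At one context, the regularized problem-driven objective is
$$F_\mu(\hat y(\nu))+\lambda\,\mathcal E(\mu,\nu),\qquad \nu=\tfrac1K\textstyle\sum_i\delta_{\zeta_i},\quad\zeta_i\in\Omega.\tag{1}$$
This uses the exact expected cost, prior to the relaxation and neural approximation made in [1].

**Theorem 2.** Suppose Assumption 1 holds and $1<m\le p$. For every $\mu\in\mathcal P_m$ and $K\ge1$, there is an equally weighted $K$-scenario distribution $\nu^\circ$ on $\Omega$ with
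$$\mathcal Y^*(\nu^\circ)\subseteq\mathcal Y^*(\mu),\qquad\mathcal E(\mu,\nu^\circ)\le CK^{-1-1/m}.$$
Consequently, if $\nu$ minimizes (1) up to an additive error $\delta$, then $R_\mu(\hat y(\nu))\le C\lambda K^{-1-1/m}+\delta$.

**Table 1.** Scenarios needed for worst-case regret $r$ over $\mathcal P_m$, for $1<m\le p-1$.

| Method | Number of scenarios |
|---|---|
| Energy-optimal scenarios (DCSG) | $\Theta(r^{-m})$ |
| Independent sampling (in expectation) | $O(r^{-2})$ |
| Objective (1) with fixed $\lambda$ | $O(r^{-m/(m+1)})$ |

## 5 Newsvendor

**Problem Setting:** Let $\Omega=[0,1]^p$ with $p\ge2$, let $\mathcal Y=[0,1]$, and let
$$F(y,\omega)=\tau(\omega_p-y)_++(1-\tau)(y-\omega_p)_+,\qquad 0<\tau<1.$$
The interior condition of Assumption 1 is not needed here. Let $G_\mu$ be the distribution function of $\omega_p$. Then $F_\mu$ has slope $G_\mu-\tau$, and $\mathcal Y^*(\nu)$ is the set of $\tau$-quantiles of $G_\nu$. Write $R^\tau$ for the regret of any such quantile. Integrating the slope between the quantiles of $G_\mu$ and $G_\nu$, and then over $\tau$, gives the standard relations
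$$R^\tau\le\int_0^1|G_\nu-G_\mu|,\qquad\int_0^1R^\tau\,d\tau=\frac12\int_0^1(G_\nu-G_\mu)^2.\tag{2}$$
For independent sampling, the right-hand sides have expectations at most $1/(2\sqrt K)$ and $1/(8K)$, in every dimension.

**Results:** Energy-optimal scenarios behave differently.

**Theorem 3.** There is an absolute constant $c>0$ such that:

**(a)** For every $K\ge1$, there is a $\mu$ for which every $0$-optimal $\nu$ has $R^{3/4}\ge c\,p^{-3}K^{-1/(p-1)}$.

**(b)** For every $K=M^p$ with $M\in\mathbb N$, there is a $\mu$, with density bounded by a constant depending only on $p$, for which every $0$-optimal $\nu$ has $\int_0^1R^\tau d\tau\ge c\,p^{-3}K^{-2/p}$.

**(c)** Fix $\tau$ and a positive sequence $a_K\to0$. There is a dense $G_\delta$ set of distributions $\mu$, in the weak topology, with the following property. For infinitely many $K$, every minimizer of $\mathcal E(\mu,\cdot)$ over $K$ equally weighted scenarios in $\Omega$ has $R^\tau>a_KK^{-1/(p-1)}$.

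By (a), worst-case regret below $c/(2p^3)$ requires more than $2^{p-1}$ energy-optimal scenarios, while $O(p^6)$ samples suffice. By (b), bounded densities do not restore the sampling rate for the averaged regret when $p\ge3$. By (c), when $p\ge4$, a generic fixed distribution has regret that is not $O(K^{-1/2})$.

## 6 Conclusion

Minimizing the energy distance can replace the independent errors of a sample by errors that all point the same way. For every nontrivial program in the class studied, this causes a curse of dimensionality that sampling does not have. Including the decision cost in the objective removes it.

These are worst-case and generic statements. The constants are not optimized, and we make no claim about the size of the effect on a particular data set. The exact exponent for $p-1<m\le p$ remains open, and smooth kernels are not covered by our argument.

## References

[1] D. Islip, R. H. Kwon, S. Bae, W. C. Kim. Contextual scenario generation for two-stage stochastic programming. arXiv:2502.05349.

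[2] J. Dupačová, N. Gröwe-Kuska, W. Römisch. Scenario reduction in stochastic programming. *Math. Program.* 95 (2003).

[3] F. Ziel. The energy distance for ensemble and scenario reduction. arXiv:2005.14670.

[4] T. Homem-de-Mello, J. Valencia, F. Lagos, G. Lagos. Forecasting outside the box: application-driven optimal pointwise forecasts for stochastic optimization. Preprint, 2024.

[5] S. Mak, V. R. Joseph. Support points. *Ann. Statist.* 46 (2018).

[6] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, C. J. Oates. Stationary MMD points. arXiv:2505.20754.

[7] F. Colasanto, M. Focardi, M. Fornasier, F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

[8] T. Modeste, C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *J. Mach. Learn. Res.* 25 (2024).

[9] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

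[10] S. Mak, V. R. Joseph. Projected support points: a new method for high-dimensional data reduction. arXiv:1708.06897.

[11] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

[12] J. Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. *J. Appl. Probab.* 55 (2018).

[13] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).

[14] C. Fefferman, R. de la Llave. Relativistic stability of matter I. *Rev. Mat. Iberoam.* 2 (1986).

# Online Supplement

## OS-1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We combine the greedy decomposition of [12] with stratified sampling, as used in [7]. For $j=K,\dots,1$, suppose a part of $\mu$ with mass $j/K$ remains. The support is covered by $j$ balls of radius $Aj^{-1/m}$, so one of them contains remaining mass at least $1/K$. Remove from this ball a part $\mu_j/K$ of mass $1/K$.

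Draw $\zeta_j\sim\mu_j$ independently. The signed measures $\delta_{\zeta_j}-\mu_j$ are independent and centered. The expected energy distance is therefore
$$K^{-2}\sum_j\iint|z-z'|\,d\mu_j\,d\mu_j\le2AK^{-2}\sum_{j\le K}j^{-1/m}\le\frac{2Am}{m-1}K^{-1-1/m}.\qquad\square$$

*Proof of Lemma 2.* Put $\sigma=\mu-\nu$. Let $\psi$ be a smooth radial probability density supported in the unit ball, let $\Psi(z)=z\psi(z)$, and write $f_s=s^{-p}f(\cdot/s)$.

For $f\in\{\psi,\Psi\}$, the function $\phi(z)=\int f(u)\cdot f(u+z)\,du$ is smooth, radial and compactly supported. Hence $\int_0^\infty(\phi(0)-\phi(z/s))\,ds=c_f|z|$ with $c_f<\infty$. Also $s^p\|f_s*\sigma\|_{L^2}^2=\iint\phi((z-z')/s)\,d\sigma\,d\sigma$. Since $\sigma$ has mass zero,
$$\int_0^\infty s^p\|f_s*\sigma\|_{L^2}^2\,ds=c_f\|\sigma\|^2.\tag{3}$$

For $s\le2$, the $s$-neighbourhood $U_s$ of $\operatorname{supp}\mu$ has volume at most $Cs^{p-m}$. Outside $U_s$ we have $|\Psi_s*\sigma|\le\psi_s*\nu$, and $\int_{U_s^c}\psi_s*\nu=\int_{U_s}\psi_s*\sigma$. Thus
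$$\|\Psi_s*\sigma\|_{L^1}\le Cs^{(p-m)/2}\big(\|\Psi_s*\sigma\|_{L^2}+\|\psi_s*\sigma\|_{L^2}\big).$$

Let $g$ be 1-Lipschitz on $\mathbb R^p$ and vanish at some point of $\Omega$. Set $H(s)=\int g\,(\psi_s*\sigma)$. Then $H'(s)=\int\nabla g\cdot(\Psi_s*\sigma)$ and $|H(t)-\int g\,d\sigma|\le2t$. By (3), $|H(s_1)|\le C\|\sigma\|$ for some $s_1\in[1,2]$. Integrating $H'$ from $t\le1$ to $s_1$, and using Cauchy–Schwarz with (3), gives
$$W_1(\mu,\nu)\le2t+C\|\sigma\|+C\|\sigma\|\Big(\int_t^2s^{-m}ds\Big)^{1/2}\le2t+Ct^{(1-m)/2}\|\sigma\|.$$
If $0<\|\sigma\|\le1$, take $t=\|\sigma\|^{2/(m+1)}$. The other cases are immediate. $\square$

## OS-2 Proof of Lemma 3

We bound the optimal energy from above by moment matching, a device familiar from minimax theory (e.g., [13]). We bound it from below by decomposing the kernel into scales, as is standard for Coulomb energies (e.g., [14]).

By scaling, assume $\Delta=1$, so $b=n^{-3}$. All implied constants in this section are absolute. We take $C_0$ large enough that $n\ge100$ and $\varepsilon\le\eta$. By comparing volumes, a ball of radius $r$ contains at most $(2r+1)^p$ centers.

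**A concentrated distribution with the same moments:** Put $t=10n^{-2}$ and
$$\Lambda_l=\prod_{0\le i\le n,\ i\ne l}\frac{t^2-i^2}{l^2-i^2},\qquad l=0,\dots,n.$$
By Lagrange interpolation, $P(t)=\sum_l\Lambda_lP(l)$ for every even polynomial $P$ of degree at most $2n$. We have $\Lambda_0\ge0$, and for $l\ge1$,
$$|\Lambda_l|\le\frac{t^2}{l^2}\prod_{1\le i\le n,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{t^2}{l^2}\cdot\frac{2(n!)^2}{(n-l)!\,(n+l)!}\le\varepsilon_l.$$
Hence
$$\rho'=\sum_{l=0}^n\big((1-\varepsilon)\Lambda_l+\varepsilon_l\big)S_{l/(10n)}$$
is a probability measure on $\operatorname{supp}\rho$, with mass at most $2\varepsilon$ away from the origin. The integral of a polynomial against $S_s$ is an even polynomial in $s$, and $t/(10n)=b$. Therefore $\rho$ and $\rho'$ have the same moments up to degree $2n+1$.

The same is true of $\alpha=\rho*\chi$ and $\alpha'=\rho'*\chi$. Both are supported in the ball of radius $1/8$, we have $\operatorname{supp}\alpha'\subseteq\operatorname{supp}\alpha$, and
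$$\int|v|\,d\alpha\le b+O(n^{-4}),\qquad\int|v|\,d\alpha'=O(n^{-4}).$$
Put $B=\iint|v-v'|\,d\alpha\,d\alpha$.

**Upper bound on the optimal energy:** Draw $V_j\sim\alpha'$ independently and use the scenarios $c_j+V_j$. Expand $N^2\mathcal E$ as a sum of inner products indexed by pairs of clusters. Each diagonal term has expectation
$$\mathbb E\|\alpha-\delta_{V_j}\|^2=2\iint|v-v'|\,d\alpha\,d\alpha'-B\le2b-B+O(n^{-4}).$$
For $j\ne j'$, the expected term is $-\iint|c+v-v'|\,d\sigma(v)\,d\sigma(v')$, where $c=c_j-c_{j'}$ and $\sigma=\alpha-\alpha'$. Write $w=v-v'$ and $s=|w|/|c|\le1/4$, and let $\theta$ be the angle between $c$ and $w$. Then
$$|c+w|=|c|\,(1+se^{\mathrm i\theta})^{1/2}(1+se^{-\mathrm i\theta})^{1/2}.$$
Since $\sum_i|\binom{1/2}{i}|=2$, the Taylor polynomial in $w$ of degree $2n+1$ has error at most $4|c|s^{2n+2}$. This polynomial integrates to zero by moment matching, and $\sigma$ has total variation at most $2$. The expected term is thus at most $16^{-n}|c|^{-2n-1}$ in absolute value.

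For fixed $j$, sum over the shells $2^i\le|c|<2^{i+1}$. Since $p\le n$, the total is at most
$$16^{-n}\sum_{i\ge0}(5\cdot2^i)^p\,2^{-i(2n+1)}\le2(5/16)^n.$$
Consequently,
$$Ne_N(\mu)\le2b-B+O(n^{-4}).\tag{4}$$
In particular, $Ne_N(\mu)\le1$ when $C_0$ is large.

**Lower bound for arbitrary scenarios:** We use the identity $|z|=\Gamma(\frac12)^{-1}\int_0^\infty(1-e^{-|z|^2/s^2})\,ds$. Define
$$k(z)=\Gamma(\tfrac12)^{-1}\int_0^{1/n}e^{-|z|^2/s^2}ds,\qquad\varphi(z)=k(0)-k(z).$$
Then $0\le k(z)\le e^{-n^2|z|^2}$ and $|z|-n|z|^2\le\varphi(z)\le|z|$. The radial derivative of $\varphi$ is $\operatorname{erfc}(n|z|)\in[0,1]$, so $\varphi$ is nonnegative, radially nondecreasing and 1-Lipschitz. Gaussian kernels are positive definite, so discarding the scales $s>1/n$ gives
$$\mathcal E(\mu,\nu)\ge\iint k(z-z')\,d(\mu-\nu)\,d(\mu-\nu).\tag{5}$$

Since $k\ge0$, we may discard interactions between distinct clusters of $\mu$ and between distinct atoms of $\nu$. With Cauchy–Schwarz for the probabilities of $\nu$, this gives
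$$N\iint k\,d\mu\,d\mu\ge k(0)-B,\qquad N\iint k\,d\nu\,d\nu\ge\frac{k(0)}{1+n^{-4}}.$$

For the cross term, fix $z$ and let $c(z)$ be a nearest center. Every other center is at distance at least $1/2$ from $z$. At most $3^{in}$ of them are at a distance in $(i-1,i]$, and their clusters are at distance at least $i/4$ from $z$. Their total contribution to $N\int k(z-z')\,d\mu(z')$ is at most $\sum_{i\ge1}3^{in}e^{-n^2i^2/16}=O(n^{-4})$. Hence
$$N\int k(z-z')\,d\mu(z')\le k(0)-(\varphi*\alpha)(z-c(z))+O(n^{-4}).$$
Substituting into (5),
$$N\mathcal E(\mu,\nu)\ge2\int(\varphi*\alpha)(z-c(z))\,d\nu(z)-B-O(n^{-4}).\tag{6}$$

**The cost of leaving a center:** Let $r_i$ be the distance from a point $w$ to the line $\mathbb Ru_i$. Then $|w-u_i|+|w+u_i|\ge2\sqrt{1+r_i^2}$, and $r_1^2+r_2^2\ge|w|^2$. By concavity of the square root,
$$\int|w-u|\,dS_1(u)\ge\frac{1+\sqrt{1+|w|^2}}2\ge1+\frac{\eta^2}5\,\mathbf 1\{|w|>\eta\}.$$
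If $|v|\le3b$, it follows that $(\varphi*S_b)(v)\ge b+\frac{\eta^2b}5\mathbf 1\{|v|>\eta b\}-16nb^2$. If $|v|>3b$, monotonicity gives $(\varphi*S_b)(v)\ge2b-4nb^2$. Since $\varphi*\alpha\ge(1-\varepsilon)\,\varphi*S_b-n^{-4}$, in both cases
$$(\varphi*\alpha)(v)\ge b+\frac{\eta^2b}5\mathbf 1\{|v|>\eta b\}-O(n^{-4}).$$
Combine this with (4), (6) and the hypothesis on $\mathcal E(\mu,\nu)$. The terms $2b-B$ cancel, leaving
$$\nu\{z:|z-c(z)|>\eta b\}=O(\eta^{-2}n^{-1}).$$
This is at most $\eta$ when $C_0$ is large. $\square$

## OS-3 Proofs of Theorem 1 and Corollary 1

Put $L=\max_{\pi\in\Pi}|\pi|$. Let $\mathcal A$ be the set of vertices and edges of $\Pi$, let $J=|\mathcal A|$, and let $\bar a$ be the midpoint of $a\in\mathcal A$. The next lemma finds the structure of the motivating example in any nontrivial program.

**Lemma 4.** Under Assumptions 1–2, there are points $y^*,y^*+d\in\mathcal Y$, a point $\bar\pi\in\Pi$, positive weights $(w_a)_{a\in\mathcal A}$ summing to one, and $\kappa>0$ such that:

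1. $\ell(e):=(h-T^\top\bar\pi)\cdot e\ge0$ whenever $y^*+e\in\mathcal Y$;
2. $\beta:=-(h-T^\top\sum_aw_a\bar a)\cdot d>0$;
3. $\sum_aw_a\max_{\pi\in a}(\bar\pi-\pi)\cdot Te\ge\kappa[e]$ for all $e$, where $[e]:=\max_{\pi\in\Pi}|(\bar\pi-\pi)\cdot Te|$.

*Proof.* Each vertex $y$ of $\mathcal Y$ defines an affine function $\pi\mapsto(h-T^\top\pi)\cdot y$ on $\Pi$. Since
$$F(y,\omega)=\max_{\pi\in\Pi}\{(h-T^\top\pi)\cdot y+\pi\cdot\omega\},$$
Assumption 2 implies that none of these functions is minimal on all of $\Pi$. The sets on which they are minimal are closed, finite in number, and cover the connected relative interior $\operatorname{ri}\Pi$. So two distinct functions, given by vertices $y^*$ and $y^*+d$, are both minimal at some $\bar\pi\in\operatorname{ri}\Pi$. This gives claim 1 and $\ell(d)=0$. It also shows that $\pi\cdot Td$ is not constant on $\Pi$.

Since $\bar\pi\in\operatorname{ri}\Pi$, we can write $\bar\pi=\sum_aw_a\bar a$ with positive weights. The Minkowski sum $Z=\sum_aw_aa$ is symmetric about $\bar\pi$. It has the same affine hull as $\Pi$, because the edge directions span the directions of $\Pi$. Hence $\bar\pi\in\operatorname{ri}Z$.

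Now move a little weight from one vertex to another with a larger value of $\pi\cdot Td$. This gives claim 2. It translates $Z$ only slightly, so $\bar\pi$ remains in $\operatorname{ri}Z$. Thus $Z\supseteq\bar\pi\pm\kappa(\Pi-\bar\pi)$ for some $\kappa>0$, which gives claim 3. $\square$

*Proof of Theorem 1.* Each $F(y,\cdot)$ is $L$-Lipschitz, so $R_\mu(y)\le2LW_1(\mu,\nu)$ for $y\in\mathcal Y^*(\nu)$. Lemmas 1 and 2 give (a), for all $1<m\le p$ and $\gamma\le1$. We turn to (b).

**Choice of constants:** Take the objects of Lemma 4. Choose orthonormal $u_1,u_2$, neither of which is orthogonal to an edge of $\Pi$. Choose $t_0\in(0,1]$ so that
$$t_0|(\pi-\pi')\cdot Td|<|(\pi-\pi')\cdot u_i|\quad\text{for all edges }[\pi,\pi']\text{ and }i=1,2.\tag{7}$$
Choose $\eta>0$ so that
$$4\eta\le\min_aw_a,\qquad8J\eta\le\kappa,\qquad6\eta L|Td|\le\beta,\qquad16L\eta\le\kappa t_0\beta,$$
and then fix $n$ as in Lemma 3.

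**Construction of $\mu_N$:** For $a\in\mathcal A$, the vectors $\xi$ with $\arg\max_{\pi\in\Pi}\pi\cdot\xi=a$ form a relatively open cone of dimension at least $p-1$. Choose a closed unit cube $P_a^0$ of dimension $p-1$ in this cone. Set $P_a=Ty^*+sP_a^0$, where $s>0$ is fixed below. These patches are compact and pairwise disjoint.

Put $\theta=2^{-(p-1)/m}\le1/2$, and let $g$ be the least integer with $\theta^{-gm}\ge N$. The set
$$X=\Big\{\sum_{i=1}^g\theta^iz_i:\ z_i\in\{0,1\}^{p-1}\Big\}\subset[0,1]^{p-1}$$
has $\theta^{-gm}$ points, at mutual distance at least $\theta^g\ge\theta N^{-1/m}$. Grouping points by their initial digits shows that it is covered by $C\max\{1,t^{-m}\}$ balls of radius $t$, uniformly in $N$.

Place a copy of $sX$ in each $P_a$ and select $N_a$ centers from it, where $|N_a-Nw_a|\le1$ and $\sum_aN_a=N$. For large $N$, all centers are at mutual distance at least $\Delta=s\theta N^{-1/m}$. Let $\mu=\mu_N$ be their cluster distribution.

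This distribution has at most $(4n+5)N$ atoms. Its support lies within distance $Cs$ of $Ty^*$, and in a union of $J(4n+5)$ copies of $sX$. Its covering numbers are therefore at most $\max\{1,(C's/t)^m\}$, with $C$ and $C'$ independent of $s$ and $N$. Fix $s$ so small that the support lies in $\Omega$ and $\mu\in\mathcal P_m$.

**Location of the scenarios:** Let $N\le K\le(1+\gamma)N$. Joining an optimal $N$-point set with an optimal $(K-N)$-point set, and applying Lemma 1 to the latter, gives
$$e_K(\mu)^{1/2}\le e_N(\mu)^{1/2}+C\big(\gamma^{1-1/m}N^{-1-1/m}\big)^{1/2}.$$
Here $e_N(\mu)\le\Delta/N=s\theta N^{-1-1/m}$. We can therefore fix $\gamma\in(0,n^{-4}]$, independently of $N$, so that $(1+\gamma)e_K(\mu)\le e_N(\mu)+n^{-4}\Delta/N$. Lemma 3 then applies to every $\gamma$-optimal $\nu$.

By Lemmas 1 and 2, $W_1(\mu,\nu)\to0$ as $N\to\infty$, uniformly over these $\nu$. Fix neighbourhoods of the patches with disjoint closures. For large $N$, the neighbourhood of $P_a$ has $\nu$-mass at least $w_a-\eta$. Let $O_a$ be the set of points within $\eta b$ of $P_a$. These sets are disjoint for large $N$, and Lemma 3 gives
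$$\nu(O_a)\ge w_a-2\eta.\tag{8}$$

**Surrogate decisions barely improve on $y^*$:** Write $F(y^*+e,z)-F(y^*,z)=\ell(e)+r(e,z)$, where
$$r(e,z)=Q(z-Ty^*-Te)-Q(z-Ty^*)+\bar\pi\cdot Te.$$
We always have $|r(e,z)|\le[e]$. If $z\in P_a$, every $\pi\in a$ is a subgradient of $Q$ at $z-Ty^*$. Since $Q$ is $L$-Lipschitz,
$$r(e,z)\ge\max_{\pi\in a}(\bar\pi-\pi)\cdot Te-2L\eta b\qquad(z\in O_a).$$
By (8), $\nu$ is a sum of parts of mass $w_a-2\eta$ on the sets $O_a$ and a remainder of mass $2J\eta$. For $y^*+e\in\mathcal Y$, claims 1 and 3 of Lemma 4 then give
$$F_\nu(y^*+e)-F_\nu(y^*)\ge(\kappa-4J\eta)[e]-2L\eta b.$$
If $y=y^*+e\in\mathcal Y^*(\nu)$, the left side is nonpositive. Hence $[e]\le4L\eta b/\kappa$, and
$$F_\mu(y)-F_\mu(y^*)\ge\ell(e)-[e]\ge-t_0\beta b/4.\tag{9}$$

**A better decision exists:** By compactness of the patches, for all $c\in P_a$ and all sufficiently small $\xi$,
$$Q(c-Ty^*+\xi)=Q(c-Ty^*)+\max_{\pi\in a}\pi\cdot\xi.$$
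Take $e=t_0bd$. For large $N$, the point $y^*+e$ is feasible and this formula applies to $\xi=\pm bu_i$ and $\xi=\pm bu_i-Te$.

If $a$ is an edge, the vectors $bu_i$ and $-bu_i$ select opposite endpoints. By (7), subtracting $Te$ does not change the selection. The recourse cost, averaged over the core of a cluster on $P_a$, therefore changes by exactly $-\bar a\cdot Te$. The same holds if $a$ is a vertex. On the rare outcomes, the change is at most $L|Te|$. For $N\ge J/\eta$, we obtain
$$F_\mu(y^*+e)-F_\mu(y^*)\le t_0b\big(-\beta+(2\varepsilon+J/N)L|Td|\big)\le-t_0\beta b/2.$$
Together with (9), this gives $R_\mu(y)\ge t_0\beta b/4$. Since $b=n^{-3}s\theta N^{-1/m}$ and $K\ge N$, part (b) follows. $\square$

*Proof of Corollary 1.* Set $N_1=N_0$ and $N_{j+1}=\lfloor(1+\gamma)N_j\rfloor+1$. Let $x=j$ with probability $1/(j(j+1))$, and let $\mu^j=\mu_{N_j}$. Every $K\ge N_0$ lies in $[N_j,(1+\gamma)N_j]$ for some $j=O(\log K)$. A minimizing map is optimal at each context, so Theorem 1(b) applies at $x=j$. Regret at the other contexts is nonnegative. $\square$

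## OS-4 Proof of Theorem 2

Fix $y^*\in\mathcal Y^*(\mu)$. For each face $\Phi$ of $\Pi$, let $\Omega_\Phi$ be the set of $\omega$ with $\arg\max_{\pi\in\Pi}\pi\cdot(\omega-Ty^*)=\Phi$. Then
$$\partial F_\mu(y^*)=h-T^\top\sum_\Phi\mu(\Omega_\Phi)\,\Phi.$$
Choose a subgradient that certifies optimality, and expand the point it uses from each face as a convex combination of vertices. This gives a decomposition $\mu=\sum_vw_v\mu_v$ over some vertices $v$ of $\Pi$, with $w_v>0$ and $\mu_v\in\mathcal P_m$, such that

- $v\in\partial Q(\omega-Ty^*)$ for all $\omega\in\operatorname{supp}\mu_v$;
- $\ell(e):=(h-T^\top\sum_vw_vv)\cdot e\ge0$ whenever $y^*+e\in\mathcal Y$.

Put $n_v=\lceil Kw_v\rceil-1$ and $t_v=Kw_v-n_v\in(0,1]$. For each $v$ with $n_v>0$, choose $n_v$ scenarios in $\operatorname{supp}\mu_v$ by Lemma 1. Place the remaining $\sum_vt_v$ scenarios at $Ty^*$, and call the result $\nu^\circ$. By the triangle inequality,
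$$K\|\mu-\nu^\circ\|\le\sum_v\Big(Cn_v^{(1-1/m)/2}+\|\mu_v-\delta_{Ty^*}\|\Big)\le CK^{(1-1/m)/2},$$
which is the energy bound.

Let $g_v(e)=Q(-Te)+v\cdot Te\ge0$. The subgradient inequality and the subadditivity of $Q$ give, respectively,
$$F_{\nu^\circ}(y^*+e)-F_{\nu^\circ}(y^*)\ge\ell(e)+\frac1K\sum_vt_vg_v(e),$$
$$F_\mu(y^*+e)-F_\mu(y^*)\le h\cdot e+Q(-Te)=\ell(e)+\sum_vw_vg_v(e).$$
If $y^*+e\in\mathcal Y^*(\nu^\circ)$, the first inequality forces $\ell(e)=0$ and $g_v(e)=0$ for all $v$. The second then shows that $y^*+e\in\mathcal Y^*(\mu)$. The last assertion follows by comparing the values of (1) at $\nu$ and $\nu^\circ$. $\square$

## OS-5 Proof of Theorem 3

Take $u_1,u_2=(\pm1,0,\dots,0,1)/\sqrt2$, and call the last coordinate the *height*. Half of each core lies at height $b/\sqrt2$ above its center, and half lies the same distance below. In (a) and (b), take $\eta=1/10$ and the least $n$ allowed by Lemma 3, so that $n=O(p)$.

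**Part (a):** Consider the horizontal $(p-1)$-dimensional ball of radius $1/4$ at the center of the cube. Put $\Delta=\frac14K^{-1/(p-1)}$. By comparing volumes, a maximal $\Delta$-separated subset has at least $K$ points. Use $K$ of them as centers.

Lemma 3 gives $G_\nu(\frac12+\frac b{10})\ge0.9$, so every $3/4$-quantile of $G_\nu$ is at most $\frac12+\frac b{10}$. Below height $\frac12+\frac b{\sqrt2}$ we have $G_\mu\le(1+\varepsilon)/2\le0.55$, so $F_\mu$ has slope at most $-1/5$. The regret is therefore at least $b/10=\frac1{40}n^{-3}K^{-1/(p-1)}$.

**Part (b):** Use the midpoints of the $M^p$ grid cubes as centers, with $\Delta=1/M$. Let $\chi$ be uniform on the ball of radius $n^{-4}$. The density of $\mu$ is at most the reciprocal of that ball's volume.

Let $t_1,\dots,t_M$ be the heights of the centers, and put $\nu_i=\nu\{|\omega_p-t_i|\le b/10\}$. Lemma 3 gives $\sum_i\nu_i\ge0.9$, while $\mu\{|\omega_p-t_i|\le b/2\}\le\varepsilon/M$. For $H=G_\nu-G_\mu$ and $b/10<s<b/2$, it follows that
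$$H(t_i+s)-H(t_i-s)\ge\nu_i-\varepsilon/M.$$
By Cauchy–Schwarz,
$$\int_0^1H^2\ge\frac b5\sum_i(\nu_i-\varepsilon/M)_+^2\ge\frac b5\cdot\frac{0.8^2}M\ge\frac18n^{-3}K^{-2/p}.$$
The claim follows from (2).

**Part (c):** Let $\mathcal O_K$ be the set of $\mu$ for which every minimizer, and every resulting decision, has regret greater than $a_KK^{-1/(p-1)}$. Its complement is closed, by compactness of $\Omega^K\times\mathcal Y$ and joint continuity of $\mathcal E(\mu,\nu)$ and $F_\mu(y)$. By Baire's theorem, it suffices to show that each nonempty open set $\mathcal U$ of distributions meets $\mathcal O_K$ for all large $K$.

The set $\mathcal U$ contains a finitely supported distribution $\sum_iw_i\delta_{z_i}$ on interior points, with strictly increasing heights $t_i$, such that
$$\tau=\sum_{i<j}w_i+\tfrac34w_j$$
for some $j$ with $w_j>0$. To obtain one, first perturb the weights so that $\tau$ is not a partial sum. Then split the atom at quantile level $\tau$ into three nearby atoms with suitable weights.

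Fix a small horizontal $(p-1)$-cube around each $z_i$. Place $Kw_i+O(1)$ centers on it, $K$ in total, with separation $\Delta=c'K^{-1/(p-1)}$, where $c'>0$ does not depend on $K$. Take $\eta=w_j/20$ and fix $n$ as in Lemma 3. If the cubes are small enough, the cluster distribution $\mu$ lies in $\mathcal U$ for all large $K$.

Lemmas 1 and 2 with $m=p$ give $W_1(\mu,\nu)\to0$, uniformly over minimizers $\nu$. With Lemma 3, this yields, for large $K$,
$$G_\nu(t_j+\eta b)\ge\sum_{i\le j}w_i-\eta-o(1)>\tau.$$
Every resulting decision is thus at most $t_j+\eta b$. Below height $t_j+b/\sqrt2$,
$$G_\mu\le\sum_{i<j}w_i+\frac{1+\varepsilon}2w_j+o(1)\le\tau-\frac{w_j}5.$$
The regret is therefore at least $w_jb/10$, a fixed positive multiple of $K^{-1/(p-1)}$. Since $a_K\to0$, we have $\mu\in\mathcal O_K$ for all large $K$. $\square$
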